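# Which Tasks Should Wait? The Backlog Price of Low Regret in Human-AI Service Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Montanari, Scarsini and Perchet, a costly chatbot screens tasks of $K$ types and one human serves those that remain. An idle human is wasted capacity, so low regret forces the platform to keep tasks waiting. We determine how many tasks must wait, and which ones. Let $\Lambda=\log(T/R)$, where $T$ is the horizon and $R$ is the allowed regret. With geometric service rates $\mu_k$ and holding costs $h_k$, the least average holding cost is
$$\Lambda\,\min_k\frac{h_k}{\log(1+\xi/\mu_k)}+O(1),$$
where $\xi$ solves an explicit equation. This index differs from the classical $c\mu$ index, which can lose an unbounded factor. With heavy-tailed service times, the logarithmic barrier familiar from queue control disappears. The least average backlog is asymptotic to $\sqrt{2\Lambda}/\sigma$ for lognormal service and to $\log\Lambda/\log\frac{\alpha}{\alpha-1}$ for Pareto service. One family of policies, `LADDER`, attains all these bounds, even when the parameters must be learned.

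## 1 Introduction

Montanari, Scarsini and Perchet [1] consider a platform that pays a chatbot to resolve incoming tasks and sends the remainder to a human. Their `UCB-DPP` policy has regret $\widetilde O(K\sqrt T)$ and mean-rate stable queues. However, it calls the chatbot only when a queue holds order $\sqrt T$ tasks. If automation is needed in a positive fraction of slots, its average backlog is therefore at least of order $\sqrt T$.

Some waiting is necessary. Whenever the human runs out of work, the lost capacity must later be bought back from the chatbot. Waiting tasks act as a reserve against this event, and the scheduler decides what the reserve consists of. We ask: *among all policies with regret at most $R$, what is the smallest backlog, and which tasks should it contain?*

### 1.1 Motivation

The objective in [1] charges for backlog only at the end of the horizon, while customers experience it throughout. Two policies with the same regret can impose very different delays.

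The composition of the reserve matters because service times are hidden. Two short tasks protect against idleness better than one task with twice the mean. A task that has already resisted a long service attempt may protect better still. The second effect is absent under geometric service, but it appears for lognormal service times, which fit call-center data well [2]. Non-memoryless service is one of the open directions listed in [1].

### 1.2 Contributions

First, we solve the problem for geometric service up to an additive constant (Theorem 1). Every policy with regret at most $R$ has average queue lengths satisfying
$$\sum_k\log(1+\xi/\mu_k)\,\bar Q_k\ge\Lambda-O(1),$$
and any single type can carry the whole reserve. This gives a new index for choosing the type that should wait.

Second, we find the sharp asymptotics for heavy-tailed service (Theorem 2).

| Heaviest service law | Least average backlog as $\Lambda\to\infty$ |
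|---|---|
| Geometric | $\Lambda/\log(1+\xi/\mu_{\min})$ |
| Weibull, shape $\beta<1$ | $\frac{\beta}{1-\beta}\,\Lambda/\log\Lambda$ |
| Lognormal, log-variance $\sigma^2$ | $\sqrt{2\Lambda}/\sigma$ |
| Pareto, exponent $\alpha>2$ | $\log\Lambda/\log\frac{\alpha}{\alpha-1}$ |

The last three constants do not depend on the arrival rates or on the chatbot. The gain requires preemption: without it, the backlog remains $\Omega(\Lambda)$.

Third, we show that these rates survive learning (Theorem 3). The lower bounds hold for policies that know every parameter, and the upper bounds are attained by policies that estimate them.

### 1.3 Related Work

**Cost and delay tradeoffs.** Neely [3] obtained delay of order $\log(1/\varepsilon)$ at optimality gap $\varepsilon$ by steering a queue toward a positive level. Spencer, Sudan and Xu [4] found the sharp logarithmic constant for admission to an M/M/1 queue, and showed that knowledge of the future removes the logarithm. The closest recent work is by Qu and Varma [5]. For one class with exponential service and controlled arrivals, they prove a lower bound of order $\log(1/\varepsilon)$, with a matching leading constant for linear rewards. Here $\varepsilon=R/T$. We add the sharp multiclass law with scheduling, and show that heavy tails break the logarithmic barrier without advance information.

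**Scheduling.** The $c\mu$ rule serves the type with the largest $h_k\mu_k$. It is optimal for geometric service and arbitrary exogenous arrivals [6], and the same index governs heavy-traffic control with rejections [7]. Our result is consistent with [6] because our arrivals react to service outcomes. Joint admission and scheduling of two classes was studied in [8], and a different nonlinear index arises under risk-sensitive costs [9]. Postponing old tasks is the idea behind foreground-background scheduling, analyzed for uncontrolled arrivals in [10]. We also borrow logarithmic safety stocks [11] and exponential drift functions [12].

**Learning with congested experts.** Besides [1], Lykouris and Weng [13] and Saketos et al. [14] study learning when to defer to a busy human. The latter obtain logarithmic regret with holding costs, a finite buffer and an uncontrolled service order. These works bound the loss due to unknown parameters, whereas the backlog studied here is needed even when the parameters are known.

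## 2 The Model

In each slot $t\in[T]$, a task of type $X_t\in[K]$ arrives. Types are i.i.d. with probabilities $\lambda_k>0$. After seeing $X_t$, the policy chooses a chatbot cost $c_t\in[0,1]$ and at most one waiting task to serve. The chatbot resolves the arrival with probability $p_{X_t}c_t$, where $0<p_k<1$. Otherwise the task joins the human queues at the end of the slot. We write $Q_{t,k}$ for the number of unfinished type-$k$ tasks at the start of slot $t$, with $Q_{1,k}=0$.

**Human service.** A type-$k$ task requires an independent number $L_k\ge1$ of slots, which is hidden until completion. Service can be interrupted and resumed. The *age* of a task is the amount of service it has received. Put
$$w_k=\mathbb E L_k,\qquad F_k(a)=\mathbb P(L_k>a),\qquad \mu_k(a)=\mathbb P(L_k=a+1\mid L_k>a).$$
We assume that $\mathbb E L_k^2<\infty$ and that the hazard rates satisfy $0<\mu_k(a)<1$. We consider two service models.

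**(G) Geometric service.** Here $\mu_k(a)=\mu_k$ for all $a$, as in [1].

**(H) Heavy-tailed service.** Each sequence $\mu_k(\cdot)$ is either bounded away from zero or eventually nonincreasing. Moreover, the quantile
$$q(x)=\max\{a: F_k(a)\ge e^{-x}\text{ for some }k\}$$
satisfies $\log(q(x)/x)\sim\kappa(x)$ as $x\to\infty$, for some concave, increasing, unbounded $\kappa:(0,\infty)\to(0,\infty)$.

### 2.1 Cost Objective, Regret and Backlog

Let $J_{t,k}$ be the unfinished type-$k$ work, in slots. Given penalties $r_k>0$, define
$$C_T^\pi=\sum_{t=1}^Tc_t+\sum_k\frac{r_k}{w_k}J_{T+1,k},\qquad R_T^\pi=\mathbb E C_T^\pi-\inf_{\pi'}\mathbb E C_T^{\pi'}.$$
Under (G), $\mathbb E J_{t,k}=w_k\mathbb E Q_{t,k}$, so this is exactly the regret of [1]. For holding costs $h_k>0$, we study
$$B_T(R;h)=\inf\Big\{\sum_kh_k\bar Q_k^\pi: R_T^\pi\le R\Big\},\qquad \bar Q_k^\pi=\frac1T\sum_{t=1}^T\mathbb E Q_{t,k}.$$
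Both infima range over all nonanticipating policies, which may know the parameters.

Throughout, the instance is fixed, $T$ is sufficiently large, $\log^7T\le R\le T$, and $\Lambda=\log(T/R)$. The positive constants $c,C$ may change from line to line. They may depend on the instance and on $h$, but not on $T$ or $R$.

### 2.2 Static Optimization Problem

The static benchmark of [1] is the fractional knapsack problem
$$\mathrm{OPT}=\min\Big\{\sum_k\lambda_kc_k: c\in[0,1]^K,\ \sum_k\lambda_kw_k(1-p_kc_k)\le1\Big\}.$$
Its solution $c^*$ automates types in decreasing order of $z_k=p_kw_k$. We work under the following assumption.

**Assumption 1.** There is a type $m$ with $0<c_m^*<1$ and $z_m\ne z_k$ for $k\ne m$. The set $\mathcal A=\{k:z_k>z_m\}$ is nonempty. With $\nu=1/z_m$, we have $r_k\ge\nu w_k$ for all $k$.

The last requirement is the condition $r_k\ge y_k^*$ of [1]. Nonemptiness of $\mathcal A$ excludes the case in which an arrival to the human can be forced in every slot at no loss.

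When only the types in $\mathcal A$ are automated, type $k$ reaches the human at rate $\lambda_k^+=\lambda_k(1-p_k\mathbf 1\{k\in\mathcal A\})$. The loads without and with automation of type $m$ satisfy
$$\ell^+:=\sum_k\lambda_k^+w_k>1>\ell^+-\lambda_mz_m=:\ell^-.$$

Define the *excess cost* $\mathcal E_T=\mathbb E C_T-T\cdot\mathrm{OPT}$, and let $\iota_t$ indicate that no task is served in slot $t$.

**Lemma 1 (Cost identity).** Every policy satisfies
$$\mathcal E_T=\sum_t\mathbb E\big[(1-\nu z_{X_t})(c_t-c^*_{X_t})+\nu\iota_t\big]+\sum_k\Big(\frac{r_k}{w_k}-\nu\Big)\mathbb E J_{T+1,k},\tag{1}$$
and all terms are nonnegative. In particular, $\chi_t:=\iota_t+\mathbf 1\{X_t\in\mathcal A\}(1-c_t)$ satisfies $\sum_t\mathbb E\chi_t\le C\mathcal E_T$.

### 2.3 Lower Bounds on the Backlog

**Geometric service.** Define $\xi>0$ and $\gamma_k$ by
$$\sum_k\lambda_k^+\frac{1+\xi}{\mu_k+\xi}=1,\qquad\gamma_k=\log\Big(1+\frac{\xi}{\mu_k}\Big).\tag{2}$$
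The sum decreases strictly from $\ell^+>1$ to $\sum_k\lambda_k^+<1$, so $\xi$ exists and is unique.

**Proposition 1.** Under (G), every policy with $\mathcal E_T\le2R$ satisfies $\sum_k\gamma_k\bar Q_k\ge\Lambda-C$. If it serves type $i$ only when all other queues are empty, then also $\bar Q_i\ge\Lambda/\gamma_i-O(\log\Lambda)$ as $\Lambda\to\infty$.

**Heavy-tailed service.** Concavity makes $\kappa(x)/x$ nonincreasing. Finite variance gives $q(x)\le Ce^{x/2}$, so $s:=\lim_{x\to\infty}\kappa(x)/x$ lies in $[0,1/2]$. Define
$$I(y)=\int_1^y\frac{dx}{\kappa(x)},\qquad\omega(b)=\int_0^b\frac{du}{1-su},\qquad\mathcal N(\Lambda)=\frac{I(\Lambda)}{\omega(1)}.$$
For large $\Lambda$ we have $c\log\Lambda\le\mathcal N(\Lambda)=o(\Lambda)$.

**Proposition 2.** Under (H), as $\Lambda\to\infty$, every policy with $\mathcal E_T\le2R$ satisfies $\sum_k\bar Q_k\ge(1-o(1))\mathcal N(\Lambda)$. If it never interrupts a service, then $\sum_k\bar Q_k\ge c\Lambda$.

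Both propositions hold uniformly over policies. Appendix A contains the proofs.

## 3 `LADDER` Policy

The policy keeps untouched tasks in a first-come-first-served *buffer*. It keeps the reserve on $n$ *rungs*, each holding at most one task. A rung is served only when the buffer and all lower rungs are empty. High rungs therefore rarely need refilling, so they can hold rare tasks that are very unlikely to finish when served.

**Ladders.** A *ladder* specifies buffer weights $g_k>0$, heights $0\le W_0<\dots<W_n$, and a type $j_i$ and an age $a_i\ge1$ for each rung $i$. Rung $i$ has weight $d_i=W_i-W_{i-1}$. We allow $n=0$. Let $V$ be the total weight of the tasks in the buffer, and put
$$G=W_0+\sum_{i\text{ vacant}}d_i,\qquad D=G-V.$$
We call $D$ the *deficit*.

**Steps.** Time is divided into steps. A step is *filling* if $D\ge0$ at its start, and *draining* otherwise. Throughout a filling step, $c_t=\mathbf 1\{X_t\in\mathcal A\}$. Throughout a draining step, $c_t=\mathbf 1\{X_t\in\mathcal A\cup\{m\}\}$. Unresolved arrivals join the buffer. The human follows the first applicable rule below.

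1. If the buffer is nonempty, take its first task and give it label $i\ge1$ with probability $1/(i(i+1))$. If rung $i$ exists, is vacant and has this task's type, serve the task until it finishes or reaches age $a_i$ unfinished. In the latter case, place it on rung $i$. For any other label, serve the task to completion.
2. If some rung is occupied, serve the task on the lowest occupied rung for one slot.
3. Idle for one slot.

**Sessions.** A *session* of nominal length $H$ starts from an empty system and begins new steps while fewer than $H$ slots have elapsed. It then *clears* the system, using the draining chatbot rule and serving without idling until no task remains. Its *overrun* $\Theta$ is its duration minus $H$.

**Validity.** For $\eta\in(0,1)$, a ladder is *$\eta$-valid* if:

- **(V1)** $\eta\le g_k\le1/\eta$, $d_i\ge\eta$, and $F_{j_i}(a_i)\ge\eta W_i^4e^{-W_i}$ for all $k,i$.
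- **(V2)** From every starting state of a filling step, the change $\Delta D$ satisfies $\mathbb E e^{\Delta D}\le1$ and $\mathbb E e^{\Delta D/2}\le1-\eta$.

Put $\varphi(g)=1-\sum_k\lambda_k^+(1-e^{-g_k})$. A *base* consists of positive rationals $g_1,\dots,g_K,\rho$ and a positive integer $b$ such that
$$(1+\rho)\varphi(g)<1,\qquad e^{g_k}\,\mathbb E\big[\varphi(g)^{\min(L_k,b)}\big]<1\quad\text{for all }k.\tag{3}$$

**Lemma 2 (Choice of ladder).** A base exists. For a fixed base there is an $\eta>0$ such that the following hold.

(a) The ladder with the base's weights and no rungs is $\eta$-valid for every $W_0\ge0$.

(b) Under (G), for any type $j$ and any $n$, the ladder with $g_k=\gamma_k$, $W_i=i\gamma_j$, $j_i=j$ and $a_i=1$ is $\eta$-valid.

(c) Under (H), for all large $y$ there is an $\eta$-valid ladder with $W_n=y$, $W_0\le\sqrt{\log y}$ and $n\le(1+o(1))\mathcal N(y)$.

The proof is given in Appendix B.

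**The full policy.** Let $T_1=\lfloor T/\log^2T\rfloor$. `LADDER` runs one main session with the chosen ladder, nominally ending at slot $T-T_1$. Afterwards, while $M\ge2$ slots remain, it runs a closing session with $H=\lfloor M/2\rfloor$, using ladder (a) with $W_0=\log H$. A final single slot is played arbitrarily. The closing sessions keep the terminal work small.

## 4 Backlog Bounds

**Control of one session.** A *task-slot* is one task being present for one slot. The constants in the next two propositions may also depend on $\eta$.

**Proposition 3.** Consider a session with an $\eta$-valid ladder and $H\ge e^{W_n}$.

(a) The expected number of idle slots is at most $CHe^{-W_n}$.

(b) Excluding tasks on rungs during the first $H$ slots, the expected number of task-slots is at most $C(1+W_0)H$.

(c) $\mathbb E\Theta^2\le C(1+W_0)H$.

**Control of the whole horizon.**

**Proposition 4.** If its ladders are $\eta$-valid and the main ladder has $e^{W_n}\le T/4$, then `LADDER` satisfies
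$$\mathcal E_T\le C\big(Te^{-W_n}+\log^3T\big),\qquad\sum_kh_k\bar Q_k\le\sum_{i=1}^nh_{j_i}+C(1+W_0).$$

Taking $n=0$ and $W_0=\log(T/4)$ bounds the excess cost of the best policy. Together with Lemma 1, this gives, for every policy,
$$R_T^\pi\le\mathcal E_T^\pi\le R_T^\pi+C\log^3T.\tag{4}$$

**Final bounds.**

**Theorem 1 (Geometric service).** Under Assumption 1 and (G),
$$B_T(R;h)=\Lambda\min_k\frac{h_k}{\log(1+\xi/\mu_k)}+O(1).$$

**Theorem 2 (Heavy-tailed service).** Under Assumption 1 and (H), with $h_k=1$ for all $k$,
$$B_T(R;\mathbf 1)=(1+o(1))\,\mathcal N(\Lambda)\qquad\text{as }\Lambda\to\infty.$$

**Theorem 3 (Unknown parameters).** For each of (G) and (H), there is a policy depending only on $K,T,R,h$ with the following property. On every instance of that model satisfying Assumption 1, its regret is $O(R)$ and its holding cost obeys the upper bound in Theorem 1 or Theorem 2, respectively. Under (H), it does not need to know $\kappa$.

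A constant factor in $R$ changes $\Lambda$ by $O(1)$, so Theorem 3 is sharp to the same precision as Theorems 1 and 2. Appendix C proves the results of this section.

## 5 Examples

**The instance of [1].** In the five-type experiment of [1, Section 5], $\mathcal A=\{1,5\}$ and $m=3$. Equation (2) gives $\xi\approx0.170$ and $\max_k\gamma_k=\gamma_5\approx0.475$. At regret $\sqrt T$, the least average backlog is thus $\log T/(2\gamma_5)+O(1)$, with leading coefficient about $1.05$.

**Failure of the $c\mu$ rule.** For $0<u<1/4$, take
$$\lambda=(1-u,u),\quad\mu=(1/2,u),\quad p=(9/10,1/2),\quad h=(1,1/(4u)),$$
with sufficiently large $r_k$. Assumption 1 holds with $\mathcal A=\{2\}$ and $m=1$. The sum in (2) exceeds one at $\xi=1$, so $\xi>1$ and $\gamma_1>1$. Also $\gamma_2\le\gamma_1+\log(1/u)$.

Since $h_2\mu_2<h_1\mu_1$, the $c\mu$ rule serves type 2 last. Pair it with any chatbot rule that keeps the regret below $R$. By Proposition 1 and Theorem 1, as $\Lambda\to\infty$, its holding cost exceeds the optimum by a factor of at least
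$$\frac{h_2/\gamma_2}{h_1/\gamma_1}\ge\frac1{4u(1+\log(1/u))}.$$
This is unbounded as $u\to0$.

**Heavy tails.** Suppose that one type has one of the following laws, rounded up to an integer, and that the other types are geometric. Then (H) holds, and computing $\mathcal N$ gives the table in Section 1.2.

- For the Weibull tail $e^{-a^\beta}$, take $\kappa(x)=(1/\beta-1)\log(2+x)$, so $s=0$.
- For the lognormal law, take $\kappa(x)=\sigma\sqrt{2x}$, so $s=0$.
- For the Pareto tail $(1+a)^{-\alpha}$, take $\kappa(x)=x/\alpha$, so $s=1/\alpha$.

## 6 Conclusion, Limitations and Open Directions

Low regret requires a reserve of waiting tasks, and the value of a task in that reserve is not proportional to its mean work. Under geometric service its value is $\log(1+\xi/\mu_k)$. Under heavy-tailed service, partial service reveals unusually valuable tasks, and far fewer of them are needed.

The results are asymptotic for a fixed nondegenerate instance, and the constants are not uniform near the boundary of Assumption 1. The criterion is average backlog, so the few tasks on high rungs may wait for a very long time. It remains open to find the tradeoff under a bound on individual waiting times, for service laws with infinite variance, and for several human agents.

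## References

[1] G. Montanari, M. Scarsini, V. Perchet. Learning when to automate: Queue control in human-AI service systems. arXiv:2607.06017, 2026.

[2] L. Brown et al. Statistical analysis of a telephone call center: A queueing-science perspective. *J. Amer. Statist. Assoc.*, 2005.

[3] M. J. Neely. Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. *IEEE J. Sel. Areas Commun.*, 2006.

[4] J. Spencer, M. Sudan, K. Xu. Queuing with future information. *Ann. Appl. Probab.*, 2014.

[5] T. Qu, S. M. Varma. Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351, 2026.

[6] C. Buyukkoc, P. Varaiya, J. Walrand. The $c\mu$ rule revisited. *Adv. Appl. Probab.*, 1985.

[7] R. Atar, M. Shifrin. An asymptotic optimality result for the multiclass queue with finite buffers in heavy traffic. arXiv:1412.6775, 2014.

[8] Y. De Serres. Simultaneous optimization of flow control and scheduling in a single server queue with two job classes. *Oper. Res. Lett.*, 1991.

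[9] R. Atar, A. Goswami, A. Shwartz. On the risk-sensitive cost for a Markovian multiclass queue with priority. *Electron. Commun. Probab.*, 2014.

[10] B. Kamphorst, B. Zwart. Heavy-traffic analysis of sojourn time under the foreground-background scheduling policy. arXiv:1712.03853, 2017.

[11] S. L. Bell, R. J. Williams. Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: Asymptotic optimality of a threshold policy. *Ann. Appl. Probab.*, 2001.

[12] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.

[13] T. Lykouris, W. Weng. Learning to defer in congested systems: The AI-human interplay. Preprint, 2025.

[14] V. Saketos, W. Réveillard, A. Proutière, S. Dalleiger, M. Xiao. To defer or not to defer? Online learning with LLMs and congested experts. arXiv:2610.15128, 2026.

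## Appendix A. Lower Bounds

We realize chatbot outcomes with independent uniform variables. An arrival is *unresolvable* if the chatbot would fail on it even with $c_t=1$. Unresolvable type-$k$ tasks arrive independently across slots, with probability $\lambda_k(1-p_k)>0$, under every policy.

### A.1 Proof of Lemma 1

Work conservation gives
$$\sum_k\mathbb E J_{T+1,k}=\sum_t\mathbb E[w_{X_t}-z_{X_t}c_t-1+\iota_t]=\sum_t\mathbb E[\iota_t-z_{X_t}(c_t-c^*_{X_t})],$$
where the second equality holds because $c^*$ has load one. Multiply by $\nu$ and substitute into
$$\mathcal E_T=\sum_t\mathbb E[c_t-c^*_{X_t}]+\sum_k(r_k/w_k)\,\mathbb E J_{T+1,k}.$$
This gives (1). The remaining claims follow because $c_k^*=1$ when $\nu z_k>1$ and $c_k^*=0$ when $\nu z_k<1$. ∎

### A.2 Proof of Proposition 1

**One-slot estimates.** Put $\Gamma_t=\sum_k\gamma_kQ_{t,k}$ and $Y_t=e^{\Gamma_t-\Gamma_{t+1}}\le C$. Let $\mathbb E_t$ denote expectation given the history before $X_t$ is observed.

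For every type $k$, we have $1-\mu_k+\mu_ke^{\gamma_k}=1+\xi$. Hence, given $X_t$ and the actions, the mean of $Y_t$ is
$$(1+\xi-\xi\iota_t)\big[1-(1-p_{X_t}c_t)(1-e^{-\gamma_{X_t}})\big],$$
whichever type is served. The bracket lies in $[0,1]$ and is increasing and 1-Lipschitz in $c_t$. At $c_t=\mathbf 1\{X_t\in\mathcal A\}$, its mean is $\varphi(\gamma)$, which equals $1/(1+\xi)$ by (2). Therefore
$$\mathbb E_tY_t\ge1-C\,\mathbb E_t\chi_t.$$
A departure without an arrival has conditional probability at least $p_{\min}\mu_{\min}(\sum_{k\in\mathcal A}\lambda_k-\mathbb E_t\chi_t)$. It makes $Y_t\ge e^{\gamma_{\min}}>1$, so
$$\mathbb E_t(Y_t-1)^2\ge c-C\,\mathbb E_t\chi_t.$$

**Time spent at low backlog.** Fix $y\ge0$. Let $u_t=e^{y-\Gamma_t}$, $v_t=u_t/(1+u_t)$ and $\Psi(u)=u-\log(1+u)$. Since $\log(1+z)\le z-cz^2$ for $-1<z\le C$,
$$\Psi(u_{t+1})-\Psi(u_t)\ge(u_t-v_t)(Y_t-1)+cv_t^2(Y_t-1)^2.$$
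As $v_t\le u_t\le e^y$, the conditional mean of the right side is at least $cv_t^2-Ce^y\mathbb E_t\chi_t$.

The left sides sum to at most zero, because $\Psi$ is increasing and $u_{T+1}\le u_1$. Moreover, $v_t\ge1/2$ when $\Gamma_t\le y$. Lemma 1 now yields
$$\frac1T\sum_t\mathbb P(\Gamma_t\le y)\le Ce^{y-\Lambda}.\tag{5}$$
Integrating the complementary probability over $0\le y\le\Lambda$ proves the first claim.

**Lowest priority.** Let $l=\lceil\Lambda^2\rceil$ and $y=\Lambda-3\log\Lambda$, and choose $t$ uniformly in $[T]$. By (5), a union bound and Chebyshev's inequality, the following hold with probability $1-O(1/\Lambda)$:

- $t>l$, and $\Gamma_{t'}>y$ for all $t'\in[t-l,t-1]$;
- at least $\Lambda/\gamma_i$ unresolvable type-$i$ tasks arrive in this window.

If type $i$ is not served in the window, then $Q_{t,i}\ge\Lambda/\gamma_i$. Otherwise, at its last service in the window the other queues are empty, and so $Q_{t,i}\ge y/\gamma_i-1$. Taking expectations proves the second claim. ∎

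### A.3 Proof of Proposition 2

**Counting steps.** For fixed $b\in(0,3/2]$,
$$I(y)-I(y-b\kappa(y))=\int_0^b\frac{\kappa(y)\,du}{\kappa(y-u\kappa(y))}\longrightarrow\omega(b)\qquad(y\to\infty).\tag{6}$$
Indeed, $\kappa(y-u\kappa(y))/\kappa(y)\to1-su$ uniformly in $u\in[0,b]$. For $s>0$ this follows from $\kappa(x)\sim sx$. For $s=0$ the ratio lies between $1-u\kappa(y)/y$ and $1$.

**Hazard rates.** Fix $\delta\in(0,1/6]$. We claim that, for all large $x$,
$$F_k(a)\ge e^{-x}\quad\Longrightarrow\quad\mu_k(a)\ge e^{-(1+\delta)\kappa(x)}.\tag{7}$$
Since $\kappa\to\infty$, it suffices to consider ages from which the hazard is nonincreasing and at which $\mu:=\mu_k(a)\le1/2$. With $l=\lfloor\delta x/(4\mu)\rfloor$,
$$F_k(a+l)\ge e^{-x}(1-\mu)^l\ge e^{-(1+\delta/2)x}.$$
Thus $l\le q((1+\delta/2)x)$, and $\log(1/\mu)\le(1+o(1))\kappa((1+\delta/2)x)$. Since $\kappa(x)/x$ is nonincreasing, (7) follows.

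Next, write $F_k(a)=(F_k(a)-F_k(a+1))/\mu_k(a)$ and group the ages according to $e^{-x-i-1}\le F_k(a)<e^{-x-i}$. By (7),
$$\sum_{a:F_k(a)<e^{-x}}F_k(a)\le\sum_{i\ge0}e^{-x-i+(1+\delta)\kappa(x+i+1)}\le Ce^{-x+(1+\delta)\kappa(x)}.\tag{8}$$
The last step uses $\kappa(x+u)\le\kappa(x)(1+u/x)$ and $(1+\delta)\kappa(x)/x\le3/4$ for large $x$.

**Level crossings.** Let $N_t=\sum_kQ_{t,k}$ and $\pi_n=T^{-1}\sum_t\mathbb P(N_t=n)$. Lemma 1 gives $\pi_0\le Ce^{-\Lambda}$. The expected fraction of slots with $N_t=n+1$ and $X_t\in\mathcal A$ is $\pi_{n+1}\sum_{k\in\mathcal A}\lambda_k$. We divide these slots into three groups.

1. The human idles or $c_t<1/2$. By Lemma 1, their expected fraction is at most $Ce^{-\Lambda}$.
2. The served task has $F_k(a)<e^{-x}$. A task is served at age $a$ at most once, and only if its service time exceeds $a$. So (8), summed over $k$, bounds their expected fraction.
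3. In each remaining slot, (7) shows that $N_t$ falls to $n$ with probability at least $\frac12p_{\min}e^{-(1+\delta)\kappa(x)}$. Each such fall is preceded by a separate rise from $n$, so the expected number of falls is at most $T\pi_n$.

Combining the groups,
$$\pi_{n+1}\le Ce^{-\Lambda}+C(e^{-x}+\pi_n)e^{(1+\delta)\kappa(x)}.$$
Hence there is an $x_0$, depending on $\delta$, such that for $x_0\le x\le\Lambda$,
$$\pi_n\le e^{-x}\quad\Longrightarrow\quad\pi_{n+1}\le e^{-x+(1+2\delta)\kappa(x)}.$$
Enlarge $x_0$ so that $\kappa(x_0)\ge1$, $2e^{-x_0}\le\delta$, and the error in (6) with $b=1+2\delta$ is at most $\delta$ beyond $x_0$.

Set $y_0=\Lambda-C$, with $C$ large enough that $\pi_0\le e^{-y_0}$, and let $y_{n+1}=y_n-(1+2\delta)\kappa(y_n)$. Let $n^*$ be the first index with $y_{n^*}<x_0$. Then
$$\sum_{n<n^*}\pi_n\le\sum_{n<n^*}e^{-y_n}\le\delta,\qquad n^*\ge\frac{I(y_0)-I(x_0)}{\omega(1+2\delta)+\delta}.$$
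The average backlog is at least $(1-\delta)n^*$. Letting $\Lambda\to\infty$ and then $\delta\to0$ proves the first claim.

**No interruptions.** Call a slot *fresh* if every task present at its start has age zero. Let $\pi_n'$ be the expected fraction of slots that are fresh and have $N_t=n$. Every other slot continues a service begun in a fresh slot, so $\sum_n\pi_n'\ge1/w_{\max}$.

Consider a fresh, nonidle slot with $N_t=n+1$, $X_t\in\mathcal A$ and $c_t\ge1/2$. With probability at least $\frac12p_{\min}\min_k\mu_k(0)$, the next slot is fresh and has $n$ tasks. Thus $\pi'_{n+1}\le C(\pi_n'+e^{-\Lambda})$, where the boundary term $1/T$ is absorbed in $e^{-\Lambda}$. It follows that $\pi'_n\le C^{n+1}e^{-\Lambda}$. For small $c$ and large $\Lambda$, an expected fraction of at least $1/(2w_{\max})$ of the slots therefore has $N_t\ge c\Lambda$. ∎

## Appendix B. `LADDER` Policy

### Proof of Lemma 2

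**Existence of a base.** Choose $b$ with $\ell^+\mathbb E\min(L_k,b)>w_k$ for all $k$. For $g_k=uw_k$ and $u\downarrow0$,
$$e^{g_k}\mathbb E\varphi(g)^{\min(L_k,b)}=1+u\big(w_k-\ell^+\mathbb E\min(L_k,b)\big)+O(u^2)<1.$$
Then take $\rho$ small. The inequalities are strict, so rational values can be used.

**A sufficient condition for (V2).** Suppose a ladder uses the base's weights and satisfies
$$a_i\ge b,\qquad\mu_{j_i}(a)e^{d_i}\le\rho\quad\text{for all }i\text{ and }a\ge a_i.\tag{9}$$
Each slot of a filling step contributes an independent arrival factor with mean $\varphi(g)$ to $e^{\Delta D}$. A step under rule 1 removes weight $g_k$ from the buffer, lasts at least $\min(L_k,b)$ slots, and does not increase $G$.

Under rules 1, 2 and 3, the mean $\mathbb E e^{\Delta D}$ is therefore at most $e^{g_k}\mathbb E\varphi(g)^{\min(L_k,b)}$, $(1+\rho)\varphi(g)$ and $\varphi(g)$, respectively. Now (3) and Jensen's inequality give (V2). In particular, this proves (a).

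**Proof of (b).** Condition (V1) holds because $F_j(1)>0$ and $W^4e^{-W}$ is bounded. Recall that $\varphi(\gamma)=1/(1+\xi)$. In a filling step, serving a type-$k$ task to completion gives
$$\mathbb E e^{\Delta D}=e^{\gamma_k}\,\mathbb E(1+\xi)^{-L_k}=1.$$
Serving a rung task, or a buffer task whose label matches a vacant rung, takes one slot and gives
$$\mathbb E e^{\Delta D}=\varphi(\gamma)(1-\mu_j+\mu_je^{\gamma_j})=1.$$
Idling gives $\varphi(\gamma)<1$. There are finitely many possible laws of $\Delta D$, they do not depend on $n$, and none is concentrated at zero. Strict concavity of the square root gives the second part of (V2).

**Proof of (c).** For a large height $W$, choose any type $j$ and age $a$ with
$$F_j(a)\ge W^4e^{-W},\qquad a\ge q(W-4\log W-2).\tag{10}$$
For example, $a=q(W-4\log W)$ works with a type that attains it. Give this rung the weight $d=\log(\rho a/(2W))$. By (H), concavity of $\kappa$, and $a\le q(W)\le Ce^{W/2}$,
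$$(1-o(1))\kappa(W)\le d\le W/2+O(1),\tag{11}$$
uniformly over the choices in (10). In particular, $a/W\to\infty$.

We have $\sum_{a'<a}\mu_j(a')\le-\log F_j(a)\le W$. So some age in $[\lfloor a/2\rfloor,a)$ has hazard at most $2W/a$. For large $W$, this rules out types whose hazard is bounded away from zero, and the hazard of type $j$ is nonincreasing from that age on. Hence $\mu_j(a')\le2W/a$ for all $a'\ge a$, which gives (9).

Build the ladder downward from height $y$, subtracting the weight of each rung in turn. Stop at the first height that is at most $\sqrt{\log y}$, and call it $W_0$. By (11), $W_0\ge1$ for large $y$. All rung heights tend to infinity with $y$, so (V1) and (9) hold.

For each fixed $\delta\in(0,1)$, (6) and (11) give $I(W_i)-I(W_{i-1})\ge\omega(1-\delta)-o(1)$ uniformly in $i$. Summing over $i$ and letting $\delta\to0$ gives $n\le(1+o(1))\mathcal N(y)$. ∎

## Appendix C. Backlog Bounds

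### C.1 Proof of Proposition 3

There are at most $H$ steps. Given the history at the start of a step, its duration $S$ has $\mathbb E S^2\le C$ and is independent of the subsequent arrivals. Primes denote values at the end of a step. One-step expectations are conditional on the history at its start.

**Large deficits.** Fix $y\ge0$ and let $\psi(D)=\min\{e^{D-y},e^{(D-y)/2}\}$. In a filling step, (V2) gives
$$\mathbb E\psi(D')\le\min\{e^{D-y},(1-\eta)e^{(D-y)/2}\}\le\psi(D)-\eta\mathbf 1\{D\ge y\}.$$
In a draining step, $D<0$ and the buffer is nonempty. No rung is vacated, so $D'\le1/\eta$ and $\psi(D')\le Ce^{-y}$. Initially $D=W_n$, so $\psi(D)\le He^{-y}$. Summing over steps,
$$\mathbb E\,\#\{\text{steps starting with }D\ge y\}\le CHe^{-y}.\tag{12}$$
An idle step has $D=W_n$, and clearing involves no idling. This proves (a).

**Number of vacancies.** A step that serves rung $i$ starts with $D\ge W_{i-1}$. If the task finishes, then $\Delta D\ge d_i-1/\eta$. By (V2), this has probability at most $Ce^{-d_i}$. Let $v_i$ be the expected number of periods during which rung $i$ is vacant, including the initial one. By (12),
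$$v_i\le1+CHe^{-W_{i-1}}e^{-d_i}\le CHe^{-W_i}.\tag{13}$$

**Length of a vacancy.** Attach service times and labels to the arrivals in advance. Call an arrival *suitable* for rung $i$ if it is unresolvable, has type $j_i$ and label $i$, and needs more than $a_i$ slots. By (V1) and $i\le W_i/\eta$, this has probability
$$\frac{\lambda_{j_i}(1-p_{j_i})F_{j_i}(a_i)}{i(i+1)}\ge cW_i^2e^{-W_i}.$$
A vacancy begins at a step boundary with at most one task in the buffer. Suppose the next suitable task arrives $\tau$ slots later. At most $\tau$ steps begin in those slots. At most $\tau+1$ further steps bring that task through the buffer, and by then the vacancy has ended.

The variable $\tau$ is geometric and independent of the past. By (13), the expected number of steps that start with rung $i$ vacant is at most $CH/W_i^2$. Consequently,
$$\mathbb E\sum_{\text{steps}}G\le W_0H+CH\sum_i\frac{d_i}{W_i^2}\le C(1+W_0)H,\tag{14}$$
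because $\sum_id_i/W_i^2\le1/W_1+\int_{W_1}^\infty x^{-2}dx\le2/\eta$ when $n\ge1$.

**The buffer.** Let $U$ be the sum of $w_k$ over the buffered tasks. Then $U\le CV$, the buffer holds at most $U$ tasks, and $|U'-U|\le CS$. In a draining step serving type $k$,
$$\mathbb E[U'-U]=-w_k+\ell^-\mathbb E S\le-(1-\ell^-).$$
In a filling step, $U\le CV\le CG$. So in every step,
$$\mathbb E[U'^2-U^2]\le-cU+C(1+G).$$
Summing and using (14), we obtain
$$\mathbb E U_{\rm end}^2+\mathbb E\sum_{\text{steps}}U\le C(1+W_0)H,\tag{15}$$
where $U_{\rm end}$ is the value after the last step.

A step accounts for at most $S(U+S)$ task-slots off the rungs, so (15) bounds their expected total. The last step has $\mathbb E S_{\rm last}^2\le\mathbb E\sum S^2\le CH$. Since $n\le\eta^{-1}\log H$, its task-slots on rungs also have mean at most $CH$.

**Clearing.** Let $L^{(i)}$ be the full service time of the task on rung $i$ after the last step, or zero if the rung is vacant. Each placement on rung $i$ ends a vacancy. Summing over all such placements,
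$$\mathbb E(L^{(i)})^2\le v_i\,\frac{\mathbb E L_{j_i}^2}{F_{j_i}(a_i)}\le\frac{CH}{W_i^4}.$$
As $W_i\ge\eta i$, Minkowski's inequality gives $\mathbb E(\sum_iL^{(i)})^2\le CH$. Together with (15), this shows that the total work $J$ at the start of clearing has $\mathbb E J^2\le C(1+W_0)H$.

During clearing, the work $J_t$ is an integer random walk with mean increment $\ell^--1<0$ and finite variance. Let $\tau_0$ be the time it needs to reach zero. The drifts of $J_t$ and $J_t^2$ give
$$\mathbb E[\tau_0\mid J]\le CJ,\qquad\mathbb E\Big[\sum_{t<\tau_0}J_t\,\Big|\,J\Big]\le CJ^2.\tag{16}$$
The number of tasks is at most $J_t$, which completes (b). The walk falls by at most one per slot, so $\tau_0^2\le2\sum_{t<\tau_0}J_t$. Since $\Theta\le S_{\rm last}+\tau_0$, (c) follows. ∎

### C.2 Proof of Proposition 4

During a session, the chatbot term in (1) vanishes. There are $O(\log T)$ closing sessions, and their nominal lengths sum to at most $T_1$. By Proposition 3, they contribute $O(\log T)$ idle slots and $O(T_1\log T)=O(T)$ task-slots in expectation. The main session contributes at most $CTe^{-W_n}$ idle slots, and Proposition 3(b) gives the stated holding cost.

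To bound the terminal work, let the last session continue beyond the horizon. The work present at slot $T+1$ is at most the number of slots by which that session outlasts $T$. We use $(x-a)^+\le x^2/a$ and Proposition 3(c).

For the main session, $\mathbb E(\Theta-T_1)^+\le C(1+W_0)T/T_1\le C\log^3T$. For each closing session, $\mathbb E(\Theta-H)^+\le C\log T$, conditionally on its start. A final single slot contributes $O(1)$. Substitution in (1) completes the proof. ∎

### C.3 Proof of Theorems 1 and 2

By (4), regret at most $R$ implies $\mathcal E_T\le2R$. The lower bounds follow from Propositions 1 and 2, using $\sum_kh_k\bar Q_k\ge\min_k(h_k/\gamma_k)\sum_k\gamma_k\bar Q_k$ under (G).

For the upper bounds, let $y=\Lambda+C_0$ with $C_0$ a large constant. Under (G), use Lemma 2(b) with $j\in\arg\min_kh_k/\gamma_k$ and $n=\lceil y/\gamma_j\rceil$. Under (H), use Lemma 2(c). Proposition 4 and (4) bound the regret by $C(Re^{-C_0}+\log^3T)\le R$.

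Under (G), the holding cost is at most $h_j\Lambda/\gamma_j+O(1)$. Under (H), it is at most
$$(1+o(1))\mathcal N(y)+O(\sqrt{\log y})=(1+o(1))\mathcal N(\Lambda).\qquad∎$$

### C.4 Proof of Theorem 3

An event of probability $O(1/T)$ contributes $O(1)$ both to (1) and to the average holding cost. This is immediate except for the terminal work. That work is at most the total service requirement $Z$ of the first $T$ arrivals, and
$$\mathbb E(Z-2w_{\max}T)^+\le\frac{\operatorname{Var}Z}{w_{\max}T}=O(1).$$
We may therefore discard such events. The policy acts arbitrarily whenever an instruction below is undefined.

**Initial estimates.** Use $c_t=1$ and serve whenever possible for $\lceil\log^6T\rceil$ slots, and continue until the system is empty. The load is at most $\ell^-$, so (16) applies. This phase has expected duration $O(\log^6T)$. Its expected task-slots and the second moment of its duration are $O(\log^{12}T)$.

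From the first $\lceil\log^6T\rceil$ arrivals, estimate $\lambda_k$, $p_k$ and $F_k$. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, all errors are at most $\log^{-2}T$, except with probability $O(1/T)$. Estimate $w_k$ by $\sum_{a<\log T}\hat F_k(a)$, which then has error $o(1)$. The inequalities that define $\mathcal A$ and $m$ are strict, so the estimated static problem identifies them for large $T$.

Fix a list of all candidates $(g,\rho,b)$ for a base in which each appears infinitely often. Select the first index $i\le T$ for which the estimated left sides of (3) are at most $1-1/i$. Some fixed index $i_0$ has true left sides at most $1-2/i_0$. For large $T$, the selected index is therefore at most $i_0$, and the selected candidate is a true base. Only finitely many bases can be selected, so one value of $\eta$ serves for all of them.

**Geometric service.** Put $\hat\mu_k=1-\hat F_k(1)$ and compute $\hat\gamma$ from (2). The implicit function theorem gives $\hat\gamma=\gamma+O(\log^{-2}T)$. Use the ladder of Lemma 2(b) with $\gamma$ replaced by $\tilde\gamma=(1-1/\log T)\hat\gamma$. Take $j\in\arg\min_kh_k/\tilde\gamma_k$ and $n=\lceil\Lambda/\tilde\gamma_j\rceil$. Then
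$$nh_j=\Lambda\min_kh_k/\gamma_k+O(1).$$

Condition (V1) holds as before. To check (V2), fix one of the finitely many kinds of filling step and write $f(g)=\mathbb E e^{\Delta D}$ as a function of the weight vector. It is convex, since $\Delta D$ is linear in $g$, and it is smooth for positive $g$. Lemma 2(b) gives $f(\gamma)\le1$ and $f(\gamma/2)\le1-\eta$. Hence
$$f(\tilde\gamma)\le1-2\eta/\log T+O(\log^{-2}T)\le1,\qquad f(\tilde\gamma/2)\le1-\eta/2.$$

**Heavy-tailed service.** First run a session with no rungs, $H=T_1$ and $W_0=\log T_1$. By Proposition 3, it has $O(1)$ expected idle slots. Its expected task-slots and the second moment of its overrun are $O(T/\log T)$.

Except with probability $O(1/T)$, this session admits at least $\lfloor T/\log^3T\rfloor$ tasks of each type, and it completes all tasks it admits. Recompute $\hat F_k$ from the first $\lfloor T/\log^3T\rfloor$ admitted type-$k$ tasks, whose service times are i.i.d. Put $u_0=\log^5T/T$. Chernoff's inequality and a union bound show that, except with probability $O(1/T)$,
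$$|\hat F_k(a)-F_k(a)|\le\tfrac12\max\{F_k(a),u_0\}\qquad\text{for all }k\text{ and }a\le T.$$

For a height $W\in[\sqrt{\log\Lambda},\Lambda]$, let $u=W^4e^{-W}\ge R/T\ge u_0$. Choose the largest $a\le T$ such that $\hat F_j(a)\ge2u$ for some $j$. Then $F_j(a)\ge u$. Moreover, every age $a'\le T$ with $F_k(a')\ge4u$ for some $k$ satisfies $a'\le a$. Since $q(\Lambda)\le T$ and $e^2>4$, this choice satisfies (10). The construction in Lemma 2(c) with $y=\Lambda$ can thus be carried out from the data, with the same conclusions.

**Conclusion.** By Markov's inequality applied to the second moments above, the preliminary phases end before slot $T/2$, except with probability $O(1/T)$. They add $O(\log^6T)$ to (1) and $o(1)$ to the average holding cost.

The policy then starts `LADDER` from the empty system. Its main session has nominal length at least $T/4$, so the proof of Proposition 4 applies conditionally on the collected data. The regret is $O(Te^{-\Lambda}+\log^6T)=O(R)$, and the holding costs are bounded as in Section C.3. ∎
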